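\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{definition*}{Definition}
\newtheorem*{question*}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Reg}{X_{\mathrm{reg}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ray}{Ray}
\DeclareMathOperator*{\argmin}{argmin}

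\title{On the Regularity of Alexandrov Spaces\\ with Continuous Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a compact finite-dimensional Alexandrov space on which the $c$-concave functions, for the quadratic cost, have connected $c$-superdifferentials. This holds if the optimal maps between densities bounded above and below are continuous, and it is inherited by Gromov--Hausdorff limits, collapsed or not. We prove that the regular set of $X$ is open and is a Riemannian manifold of locally bounded curvature. Singular points have density at most $1/2$, and the curvature grows at most like the inverse square of the distance from them. An example shows that the metric need not be of class $C^{2,\alpha}$.

\medskip\noindent\textit{MSC-2020:} 49Q22, 53C23, 53C21.
\end{abstract}

\section{Introduction}
Consider the optimal transport problem with cost $c=\frac12d^2$ on a compact geodesic space $X$. Its solutions are described by the $c$-concave functions, that is, the infima of functions $c(\cdot,y)-a$. When $X$ is a Riemannian manifold \cite{McCann01} or an Alexandrov space \cite{Bertrand08} and the source measure is absolutely continuous, there is an optimal map. For a suitable $c$-concave $f$, it sends $x$ into the \emph{$c$-superdifferential}
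\[
 \partial^cf(x)=\bigl\{x^*\in X:\ x\in\argmin\{c(\cdot,x^*)-f\}\bigr\}.
\]
The continuity of optimal maps is tied to the topology of these sets.

\begin{definition*}
A compact geodesic space has the \emph{Loeper property} if $\partial^cf(x)$ is connected for every $c$-concave function $f$ and every point $x$.
\end{definition*}

On a smooth compact manifold this property is well understood. By the work of Loeper \cite{Loeper09} and of Figalli, Rifford and Villani \cite{FRV11} (see also \cite[Chapter~12]{Villani09}), it is necessary for the continuity of optimal maps. It amounts to the weak Ma--Trudinger--Wang condition (MTW) \cite{MTW05}, an inequality on the fourth derivatives of $c$, together with the convexity of the injectivity domains. That convexity follows from MTW on nonfocal manifolds \cite{FGR15}. Two recent preprints \cite{OAI1,OAI2} remove nonfocality and prove that MTW is also sufficient for continuity. The condition is strictly stronger than nonnegative curvature \cite{Kim08}.

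These results take the smoothness of the space for granted, although the definition does not mention it. Nonsmooth examples are unavoidable, since the Loeper property passes to limits and to quotients. Synthetic forms of MTW were studied by Villani \cite{Villani08} and by Lebedeva, Petrunin and Zolotov \cite{LPZ19}, but to our knowledge the local structure of a nonsmooth space satisfying them has not been determined.

A lower curvature bound alone gives little. The singular points of an Alexandrov space may be dense \cite{OS94}, its curvature may be a singular measure, and its geodesics need not extend. By contrast, the elementary criterion of Villani \cite[Theorem~13.5]{Villani09} and Glaudo \cite{Glaudo19}, by which small $C^2$ functions are $c$-concave, depends on an injectivity radius and on an \emph{upper} curvature bound, as \cite{Glaudo19} makes explicit. Bounds of this kind force a Riemannian structure (see \cite{BN93,KL21}):

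\begin{theorem*}[Berestovskii, Nikolaev]
A locally compact length space with locally extendable geodesics, whose curvature is locally bounded above and below in the sense of Alexandrov, is a Riemannian manifold. In harmonic coordinates the metric is $W^{2,p}_{\mathrm{loc}}$ for all $p<\infty$, hence $C^{1,\alpha}$ for all $\alpha<1$.
\end{theorem*}

We go in the direction opposite to \cite{Glaudo19}, and recover the injectivity radius and the upper curvature bound from the behaviour of the $c$-concave functions. Let $\Reg$ be the set of \emph{regular} points of an Alexandrov space $X$, those with Euclidean tangent cone. The \emph{density} of $x$ is $\lim_{r\to0}\Haus^n(B(x,r))/\omega_nr^n$, where $\omega_n$ is the volume of the Euclidean unit ball.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $X$ be a compact Alexandrov space of dimension $2\le n<\infty$, with curvature bounded below, that has the Loeper property. Then:
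\begin{enumerate}
\item Every point outside $\Reg$ has density at most $\frac12$, and $\Reg$ is open.
\item In $\Reg$ geodesics are locally extendable, and the curvature is nonnegative and locally bounded above. Thus $\Reg$ is a Riemannian manifold whose metric is $W^{2,p}_{\mathrm{loc}}$ for all $p<\infty$.
\item For every $v>0$ there is $C=C(n,v)$ such that, if $B(x,r)\subseteq\Reg$ and $\Haus^n(B(x,r))\ge vr^n$, then $\inj(x)\ge r/C$ and the curvature near $x$ is at most $C/r^2$.
\end{enumerate}
\end{theorem}

In other words, in these respects $X$ behaves like the quotient of a manifold by a compact group of isometries, although no manifold and no group are given. The constant $\frac12$ and the power $r^{-2}$ are sharp. In the last section we show that the metric need not be $C^{2,\alpha}$.

As a consequence, the same conclusions hold for compact Alexandrov spaces on which optimal maps are continuous, and for compact finite-dimensional limits of MTW manifolds, even in the presence of collapse.

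\section{Notations}
Spaces are proper and geodesic, and Alexandrov spaces have finite dimension $n\ge2$. Geodesics are minimizing and have constant speed. For the basic theory (comparison, first variation, splitting, Bishop--Gromov inequality, convergence of volumes) we refer to \cite{BGP92,BBI01}.
\begin{itemize}
\item A \emph{cell} with centre $x$ is a set of the form
\[
 E=\{y:\ c(x,y)-c(z,y)\le a(z)\text{ for all }z\in X\},\qquad a:X\to\R\cup\{+\infty\}.
\]
Every $\partial^cf(x)$ is a cell. Conversely, a nonempty compact cell $E$ equals $\partial^cf(x)$ for $f=\min_{y\in E}(c(\cdot,y)-c(x,y))$. We can thus extend the definition to noncompact spaces: $X$ has the \emph{Loeper property} if no cell has a nonempty, compact, relatively open proper subset.

\item The set $\Reg$ is dense \cite{BGP92} and convex \cite{Petrunin98}. For $x\in\Reg$, let $G_x\subseteq T_x\cong\R^n$ be the set of initial velocities of the geodesics $[0,1]\to X$ issuing from $x$. It is closed and star-shaped, and its directions are dense in the sphere.

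\item The endpoint map $\exp_x:G_x\to X$ is onto. It is $\lambda(r)$-Lipschitz on $\{|p|\le r\}$, where $\lambda$ depends only on the lower curvature bound and $\lambda(0^+)=1$. In nonnegative curvature $\lambda=1$ (\emph{hinge comparison}).

\item Let $I_x=\bigcup_{0\le t<1}tG_x$. As geodesics do not branch, $p\in I_x$ is the only preimage of $y=\exp_xp$, and we write $p=\log_xy$. With $\B_r$ the Euclidean ball, $\inj(x)=\sup\{r:\B_r\subseteq G_x\}$. A lower bound on $\inj(x)$ includes the assertion that $x$ is regular.

\item A smooth manifold satisfies MTW if $s\mapsto\nabla^2_xc\,(x,\exp_x(p+s\eta))(\xi,\xi)$ has nonpositive second derivative at $0$ whenever $p\in I_x$ and $\xi\perp\eta$.

\item Unless stated otherwise, $C$ and $O(\cdot)$ involve constants depending only on $n$.
\end{itemize}

\section{Main Theorem}
We first deduce the theorem and its consequences from the results of the next section.

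\begin{proof}[Proof of the Main Theorem]
Proposition~\ref{prop:open} gives the first statement, the nonnegativity of the curvature, and a locally uniform lower bound for $\inj$ on $\Reg$. After rescaling, Proposition~\ref{prop:curv} gives the upper curvature bound, and the theorem of Berestovskii and Nikolaev applies.

For the third statement let $r=1$. By the Bishop--Gromov inequality and Proposition~\ref{prop:curv}, it is enough to bound $\inj(x)$ from below. Suppose that $(X_k,x_k)$ satisfy the assumptions and $\inj(x_k)\to0$. Choose $y_k\in B(x_k,\frac12)$ where $\inj(y)/(\frac12-d(x_k,y))$ is at most twice its infimum, which is positive. Rescale so that $\inj(y_k)=1$. Then $\inj\ge\frac14$ on $B(y_k,R_k)$ with $R_k\to\infty$.

A subsequence converges to an $n$-dimensional nonnegatively curved space with Euclidean volume growth. The limit has the Loeper property by Lemma~\ref{lem:stable}, and all its points are regular by Lemma~\ref{lem:extend}. By Proposition~\ref{prop:gap} it is $\R^n$. The convergence of volumes now contradicts \eqref{eq:half}, applied at $y_k$ with a large fixed radius.
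\end{proof}

\begin{remark}
By Lemma~\ref{lem:stable}, quotients of flat tori and of round spheres have the Loeper property. The quotient $\mathbb T^2/\{\pm1\}$ has four points of density $\frac12$. The quotient of $\mathbb S^4$ by the suspended Hopf action has sectional curvatures equal to $1+3/\sin^2r$ at distance $r$ from a singular point. For the geometry of quotients of manifolds, where much more is known, see \cite{LT10,KL22}.
\end{remark}

\begin{remark}
By the Bishop--Gromov inequality, the third statement applies to every $x\in\Reg$ with $r=\min\{d(x,X\setminus\Reg),\diam X\}$ and $v=\Haus^n(X)/(\diam X)^n$. If $n=2$ and $X$ has no boundary, the Gauss--Bonnet formula shows that there are at most four singular points.
\end{remark}

\begin{corollary}\label{cor:main}
The conclusions of Theorem~\ref{thm:main} hold for a compact space $X$ of dimension $2\le n<\infty$ in each of the following cases.
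\begin{enumerate}
\item $X$ is an Alexandrov space, and the optimal map is continuous between any two probability measures whose densities with respect to $\Haus^n$ are bounded away from $0$ and $\infty$.
\item $X$ is a Gromov--Hausdorff limit of closed Riemannian manifolds, of arbitrary dimensions, that satisfy MTW and have convex injectivity domains.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case apply Lemma~\ref{lem:stable}. In the second, each manifold has nonnegative curvature \cite{Loeper09}, so $X$ is an Alexandrov space. By \cite[Lemma~3.1]{FRV11} the functions $\Lambda_z$ of Proposition~\ref{prop:loeper} below are quasiconvex on each manifold. Its cells are therefore continuous images of convex sets, and Lemma~\ref{lem:stable} applies again.
\end{proof}

According to \cite{OAI1}, the convexity assumption in the second case is automatic. Our proofs do not use this fact.

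\begin{question*}
Does the Loeper property imply the continuity of optimal maps on a compact Alexandrov space?
\end{question*}

Finally, the criterion of Villani and Glaudo becomes available on the regular set.

\begin{corollary}[Optimality Condition]
Let $X$ be as in Theorem~\ref{thm:main} and let $f\in C^2_c(\Reg)$. For small $t>0$ the function $tf$ is $c$-concave, and $T=\exp(-t\nabla f)$, extended by the identity, is optimal from any probability measure $\mu$ to $T_\#\mu$.
\end{corollary}
\begin{proof}
We follow \cite{Glaudo19}: it suffices that $x$ minimizes $h=c(\cdot,T(x))-tf$. Fix a small $\delta>0$, and then take $t$ small. If $x$ is within $\delta$ of the support of $f$, the upper curvature bound makes $h$ convex on $B(x,\delta)$. Moreover $x$ is a critical point, and $h\ge h(x)$ outside that ball. For the other points $x$ one has $h\ge0=h(x)$.
\end{proof}

\section{Technical Propositions and Proofs}

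\subsection{The Loeper property}
The first lemma collects metric versions of known facts. For manifolds, its three parts go back to \cite{Villani08}, to \cite{KM12}, and to \cite{Loeper09} and \cite[Chapter~12]{Villani09}, respectively.

\begin{lemma}\label{lem:stable}
The space $X$ has the Loeper property in each of the following cases.
\begin{enumerate}
\item $X$ is a pointed Gromov--Hausdorff limit of spaces with the Loeper property.
\item $X$ is the image, under a submetry, of a compact space with the Loeper property.
\item $X$ is compact and carries a probability measure $\mathfrak m$ of full support such that, for every probability measure $\mu$ with density bounded away from $0$ and $\infty$, some optimal plan from $\mu$ to $\mathfrak m$ is induced by a continuous map.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a cell $E$ with centre $x$ has a nonempty, compact, relatively open proper subset $E_1$. Choose $\delta>0$ with $d(E_1,E\setminus E_1)>4\delta$. The compact shell $S=\{\delta\le d(\cdot,E_1)\le4\delta\}$ is excluded by finitely many of the inequalities defining $E$. Relaxing them slightly, we find
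\[
 h=\max_{1\le i\le m}\bigl(c(x,\cdot)-c(z_i,\cdot)-a_i\bigr)
\]
that is positive on $S$ and negative at some point on each side of $S$. We may assume that $x,z_1,\dots,z_m$ are distinct.

\emph{Case 1.} These strict inequalities persist when the points are lifted to a sufficiently close space. There the cell $\{h\le0\}$ violates the Loeper property.

\emph{Case 2.} Let $\pi$ be the submetry, $\pi(\tilde x)=x$, and let $\tilde E$ be the cell with centre $\tilde x$ defined by $a\circ\pi$. The map $\pi$ is $1$-Lipschitz, and any distance in $X$ can be realized upstairs from any lift of either point. Hence $\pi(\tilde E)=E$, so $E$ is connected.

\emph{Case 3.} Set $z_0=x$, $a_0=0$ and $f=\min_{0\le i\le m}(c(z_i,\cdot)+a_i)$. Let $P(y)$ be a Borel choice of a minimizing $z_i$, and let $\mu=P_\#\mathfrak m$. The plan $(P,\mathrm{id})_\#\mathfrak m$ is optimal, and every optimal plan from $\mu$ to $\mathfrak m$ couples $\{h<0\}$ only with $x$.

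Take admissible $\mu_k\rightharpoonup\mu$, with continuous optimal maps $T_k$ and equi-Lipschitz Kantorovich potentials $(\psi_k,f_k)$. Then $\psi_k(z)+f_k(T_kz)=c(z,T_kz)$ for all $z$. Along a subsequence, and up to constants, the potentials converge uniformly to potentials $(\psi,\tilde f)$ for $(\mu,\mathfrak m)$. Since $\tilde f(y)=c(P(y),y)-\psi(P(y))$ almost everywhere, the continuous function $\tilde f-f$ takes finitely many values. We may thus assume $\tilde f=f$, and then $\psi(x)=0$.

It follows that, for a small ball $B$ around $x$ and large $k$, the connected set $T_k(B)$ misses $S$. Along a subsequence it misses the part $V$ of $\{h<0\}$ lying on one side of $S$. A limit of the plans is then optimal and gives no mass to the open set $B\times V$. This is impossible, since $\mathfrak m(V)>0$.
\end{proof}

In the rest of this section $X$ is an Alexandrov space with the Loeper property, not necessarily compact. The next result is the nonsmooth counterpart of the necessary conditions of \cite{Loeper09,FRV11}. At the outset we do not even know that $G_x$ has interior points.

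\begin{proposition}\label{prop:loeper}
If $x\in\Reg$, then $G_x$ is a convex neighbourhood of $0$, and for every $z\in X$ the function
\[
 \Lambda_z(p)=c(x,\exp_xp)-c(z,\exp_xp)
\]
is quasiconvex on $G_x$.
\end{proposition}
\begin{proof}
Given $p_0,p_1\in I_x$, let $E$ be the cell with centre $x$ and $a(z)=\max_i\Lambda_z(p_i)$. If $\exp_xp\in E$, the first variation formula with $z=\exp_x(t\xi)$, $t\downarrow0$, gives $\scal p\xi\le\max_i\scal{p_i}\xi$ for a dense set of directions $\xi$. Hence $p\in[p_0,p_1]$. So $E$ is compact, hence connected, and it contains both points $\exp_xp_i$. We conclude:
\begin{equation}\label{eq:star}
\begin{gathered}
\text{if $\exp_x$ is injective on $[p_0,p_1]\cap G_x$, then $[p_0,p_1]\subseteq G_x$}\\
\text{and $\Lambda_z\le\max_i\Lambda_z(p_i)$ on $[p_0,p_1]$ for all $z$.}
\end{gathered}
\end{equation}
It is therefore enough to show that $I_x$ is open and convex.

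Call $[p_0,p_1]$ \emph{monotone} if $\scal{p_0}{p_1-p_0}\ge0$. The norm is strictly increasing along such a segment, so \eqref{eq:star} applies. By scaling and closedness, every monotone segment with endpoints in $G_x$ lies in $G_x$.

\emph{Openness.} Any direction is interior to the cone spanned by some linearly independent $q_1,\dots,q_n\in G_x$ with mutual angles at most $\pi/3$. Suppose that $G_x$ contains all short vectors $p$ of the cone spanned by $q_1,\dots,q_j$. The segments $[p,q_{j+1}]$ are monotone when $|p|\le|q_{j+1}|/2$, so the same holds for $j+1$. By induction and compactness of the sphere, $\overline\B_\delta\subseteq G_x$ for some $\delta>0$. If $p\in G_x$, the convex hull of $\overline\B_\delta\cup\{p\}$ is covered by $\overline\B_\delta$ and by monotone segments from $\partial\B_\delta$ to $p$. Thus $I_x$ is the interior of $G_x$.

\emph{Convexity.} Let $S\not\subseteq I_x$ be a segment with endpoints in $I_x$. For some $t\le1$ the segment $tS$ lies in $G_x$ and contains a point $q\notin I_x$. We claim that $q$ is orthogonal to $S$. Otherwise $q$ lies strictly between some $q^-\in tS$ and an endpoint $p_1$ with $\scal{q^-}{p_1-q^-}>0$. The monotone segments from $q^-$ to the points near $p_1$ would then fill a neighbourhood of $q$.

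Now rotate $tS$ about $q$ by a small angle $\vartheta$, in the plane through $0$ and $S$. The new segment still has its endpoints in $I_x$ and contains $q$. By the claim, its point $q'$ closest to $0$ is not in $I_x$. But $q'/\cos^2\vartheta\in tS\subseteq G_x$, a contradiction.
\end{proof}

The following observation is standard; compare \cite{Plaut91}. It does not use the Loeper property.

\begin{lemma}\label{lem:extend}
Let $U$ be open and $\rho>0$. Suppose that for all $x\in U$ and $y\in B(x,\rho)$ there is a geodesic of length $\rho$ from $x$ through $y$. Then $U\subseteq\Reg$ and $\inj\ge\rho$ on $U$.
\end{lemma}
\begin{proof}
As geodesics do not branch, every short geodesic starting in $U$ extends to length $\rho$. In particular geodesics extend through any $x\in U$. The tangent cone at $x$ then contains lines in a dense set of directions, and it is Euclidean by the splitting theorem.
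\end{proof}

\begin{proposition}\label{prop:open}
Every point of density greater than $\frac12$ has a neighbourhood in $\Reg$ on which $\inj$ is bounded away from zero. Moreover $X$ has nonnegative curvature, and
\begin{equation}\label{eq:half}
 \Haus^n(B(x,r))\le\tfrac12\omega_nr^n+\omega_{n-1}r^{n-1}\inj(x)\qquad\text{for }x\in\Reg,\ r>0.
\end{equation}
\end{proposition}
\begin{proof}
If $\inj(x)$ is finite, the convex set $G_x$ lies in a half-space $\{\scal pe\le\inj(x)\}$ with $|e|=1$. This proves \eqref{eq:half} up to the factor $\lambda(r)^n$. Near a point of density greater than $\frac12$, it follows that $\inj\ge\rho>0$ at all regular points. These are dense and the hypothesis of Lemma~\ref{lem:extend} passes to limits, so the first statement follows.

Near a regular point, a short unit speed geodesic $\gamma$ extends to an interval $[-\rho',\rho']$ of fixed size. Let $z$ be a nearby point and $\psi(t)=t^2/2-c(z,\gamma(t))$. Proposition~\ref{prop:loeper} at $\gamma(\tau)$ says that $\psi(t)-\tau t$ is quasiconvex for every $|\tau|\le\rho'$. Near $t=0$ the chords of $\psi$ have small slope, and taking $\tau$ equal to that slope shows that $\psi$ is convex there. So $\Reg$ has locally nonnegative curvature. The completion of a geodesic space with this property is nonnegatively curved \cite{Petrunin16}. Hence so is $X$, and $\lambda=1$.
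\end{proof}

\subsection{The upper curvature bound}
Fix $o\in\Reg$ and identify $B(o,\inj(o))$ with a Euclidean ball through $\exp_o$. We measure the curvature by
\[
 D(p,q)=|p-q|^2-d^2(p,q)\ge0,\qquad \Omega(r)=r^{-2}\max_{|p|,|q|\le r}D(p,q).
\]
By comparison $t\mapsto D(p,tq)$ is convex on $[0,1]$, and it vanishes at $0$. Hence
\begin{equation}\label{eq:mono}
 D(p,tq)\le tD(p,q)\quad\text{for }0\le t\le1,\qquad\text{and $\Omega$ is nondecreasing.}
\end{equation}
Bounded curvature corresponds to $\Omega(r)\lesssim r^2$. The injectivity radius gives one power less.

\begin{lemma}\label{lem:start}
If $\inj\ge R$ on $B(o,R)$, then $\Omega(r)\le8r/R$ for $r\le R/2$.
\end{lemma}
\begin{proof}
Let $|e|=T=R/2$ and $|p|\le T$. The diameter from $-e$ to $e$ is a geodesic, so $d(p,e)+d(p,-e)\ge2T$. On the other hand $|p-e|+|p+e|\le2T+|p|^2/T$. Thus $|p-e|-d(p,e)\le|p|^2/T$ and $D(p,e)\le4|p|^2$. Now use \eqref{eq:mono}.
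\end{proof}

To gain the missing power we linearize, with quadratic errors, both the distance and the Loeper property. In the next three lemmas we assume that
\begin{equation}\label{eq:H}
 \inj\ge20\text{ on }B(o,10),\qquad D\le\eps\text{ on }\B_{10}\times\B_{10},
\end{equation}
where $\eps$ is smaller than a dimensional constant. When we apply them at a scale $r$, we can take $\eps=100\,\Omega(10r)$.

Call $x\in\B_2$ a \emph{good point} if there is a linear map $Z_x:\R^n\to T_x$ with $\log_x(x+v)=Z_xv+o(|v|)$. Then $|Z_x|\le1$, and by first variation the gradient of $c(\cdot,q)$ at $x$, in our coordinates, is $-Z_x^T\log_xq$. Almost every point is good. Indeed, at almost every $x$ the Lipschitz functions $c(\cdot,q)$ are differentiable for a countable dense set of $q$. By first variation, $v\mapsto\scal{\log_x(x+v)}{\log_xq}$ is then differentiable at $0$, and the vectors $\log_xq$ span $T_x$.

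\begin{lemma}\label{lem:lip}
The function $D$ is $C\eps$-Lipschitz on $\B_2\times\B_2$. Moreover there are linear isometries $O_x:\R^n\to T_x$ such that $|Z_x-O_x|\le C\eps$ at good points, and
\begin{equation}\label{eq:log}
 |\log_xy-O_x(y-x)|\le C\eps|y-x|\qquad\text{for }x,y\in\B_1.
\end{equation}
In particular $\exp_o$ is bi-Lipschitz on $\B_1$.
\end{lemma}
\begin{proof}
Fix $x\in\B_2$ and write $\ell(v)=\log_x(x+v)$ for $|v|\le4$. Hinge comparison at $x$ gives
\begin{equation}\label{eq:hinge}
 2\scal{\ell(v)}{\ell(w)}\le2\scal vw+D(x+v,x+w)-D(x,x+w)\le2\scal vw+\eps.
\end{equation}
Every unit vector of $T_x$ is of the form $\ell(w)$. So if $\sum t_iv_i=0$ with $t_i\ge0$, then $|\sum t_i\ell(v_i)|\le\eps\sum t_i$. This gives first $\ell(-e_i)=-\ell(e_i)+O(\eps)$ for the standard basis, and then $\ell(v)=\sum\scal v{e_i}\ell(e_i)+O(\eps)$. Since $|\ell(v)|=1+O(\eps)$ for $|v|=1$, there is an isometry $O_x$ with
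\begin{equation}\label{eq:coarse}
 \ell(v)=O_xv+O(\eps).
\end{equation}

Now let $x$ be good and $A=Z_x^TO_x$. By Proposition~\ref{prop:loeper} at $o$, the function
\[
 \Lambda_q(p)=\tfrac12|p|^2-c(p,q)=\scal pq-\tfrac12|q|^2+\tfrac12D(p,q)
\]
is quasiconvex. Its gradient at $x$ is $x+Z_x^T\log_xq$, which vanishes for $q=0$. By \eqref{eq:coarse},
\[
 Ax=x+O(\eps),\qquad\nabla\Lambda_q(x)=Aq+O(\eps)\quad\text{for }|q|=1.
\]
Let $q\perp v$ be unit vectors. For $u=\pm v-\eps q$ and for $u=-q$ we have $\Lambda_q(x+u)\le\Lambda_q(x)$, and hence $\scal{\nabla\Lambda_q(x)}u\le0$. Therefore $\scal{Aq}v=O(\eps)$ and $\scal{Aq}q\ge-C\eps$. This holds for all orthonormal pairs, so $A=\mu\,\mathrm{Id}+O(\eps)$ with $\mu\ge-C\eps$.

If $|x|\ge1$, then $Ax=x+O(\eps)$ yields $\mu=1+O(\eps)$. If $0<|x|<1$, rescale by $1/|x|$, which preserves \eqref{eq:H} by \eqref{eq:mono}. The previous case shows that the singular values of $Z_x$ are $1+O(\eps)$, so again $\mu=1+O(\eps)$. At $x=0$ this is clear. Thus $|Z_x-O_x|\le C\eps$.

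It follows that $\nabla_xD(x,q)=2(x-q)+2A(q-x)+O(\eps)=O(\eps)$ almost everywhere, which is the Lipschitz bound. For $x,x+v\in\B_1$ and $|w|=1$, the first inequality in \eqref{eq:hinge} now gives $\scal{\ell(v)}{\ell(w)}\le\scal vw+C\eps|v|$. With \eqref{eq:coarse} this becomes $\scal{\ell(v)-O_xv}{O_xw}\le C\eps|v|$, which is \eqref{eq:log}.
\end{proof}

The quadratic form $H_x(v)=|v|^2-|Z_xv|^2$ is nonnegative and vanishes at $v=x$. Its average under the simultaneous action of $O(n)$ on $x$ and $v$ is therefore $k(|x|)\,|x\wedge v|^2$, where
\[
 k(r)=\frac1{(n-1)r^2}\fint_{|x|=r}\tr H_x.
\]
Lemma~\ref{lem:lip} at the scale $r=|x|\le1$ gives
\begin{equation}\label{eq:k}
 H_x(v)\le C\,\frac{\Omega(10r)}{r^2}\,|x\wedge v|^2,\qquad 0\le k(r)\le C\,\frac{\Omega(10r)}{r^2}.
\end{equation}
Let $\overline D(p,q)$ be the average of $D(Up,Uq)$ over $U\in O(n)$.

\begin{lemma}\label{lem:xray}
For $p,q\in\B_1$,
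\[
 \overline D(p,q)=\int_0^1|p\wedge q|^2\,k\bigl(|(1-t)p+tq|\bigr)\de t+O(\eps^2).
\]
\end{lemma}
\begin{proof}
Let $v=q-p\ne0$ and $x_t=p+tv$, and suppose that $x_t$ is good for almost every $t$. Then
\[
 \frac{\mathrm d}{\mathrm dt}\,\frac{d^2(p,x_t)}t=|Z_{x_t}v|^2-\Bigl|Z_{x_t}v+\frac1t\log_{x_t}p\Bigr|^2.
\]
The last term is $O(\eps^2)$ by Lemma~\ref{lem:lip}, so $D(p,q)=\int_0^1H_{x_t}(v)\de t+O(\eps^2)$. By Fubini's theorem this applies to $(Up,Uq)$ for almost every $U$, whatever $p\ne q$ are. Average, and note that $x_t\wedge v=p\wedge q$.
\end{proof}

Let $w_{\pm1}=1$ and $w_0=-2$. In what follows $i$ and $j$ range over $\{-1,0,1\}$.

\begin{lemma}\label{lem:nine}
If $\xi\perp\eta$ and the points $x_i=x+i\xi$, $y_j=y+j\eta$ lie in $\B_{1/2}$, then
\[
 \sum_{i,j}w_iw_jD(x_i,y_j)\ge-C\eps^2.
\]
\end{lemma}
\begin{proof}
We may assume $\eta\ne0$. We move three of the points by $O(\eps)$. Let
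\[
 y_0'=\exp_x\bigl(\tfrac12\log_xy_1+\tfrac12\log_xy_{-1}\bigr).
\]
By \eqref{eq:log} we have $d(y_0',y)\le C\eps$, and then $|y_0'-y|\le C\eps$. For $i=\pm1$ and $z=x_i+\tau\eta/|\eta|$, the Lipschitz bound on $D$ gives
\[
 [c(z,y_1)-c(x,y_1)]-[c(z,y_{-1})-c(x,y_{-1})]=-2\tau|\eta|+O(\eps|\eta|).
\]
This vanishes at some $z=x_i'$ with $|\tau|\le C\eps$. Set $x_0'=x$ and $y'_{\pm1}=y_{\pm1}$.

Proposition~\ref{prop:loeper} at $x$ gives $\sum_jw_j[c(x,y_j')-c(x_i',y_j')]\ge0$ for $i=\pm1$. Adding the two inequalities, $\sum w_iw_jc(x_i',y_j')\le0$. Hence
\[
 \sum_{i,j}w_iw_jD(x_i',y_j')\ge\sum_{i,j}w_iw_j|x_i'-y_j'|^2=-2\Bigl\langle\sum_iw_ix_i',\sum_jw_jy_j'\Bigr\rangle\ge-C\eps^2.
\]
Moving the points back changes each value of $D$ by $O(\eps^2)$.
\end{proof}

Applied to long thin configurations, the last two lemmas say that the integral of $k$ along a line almost increases with the distance of the line from $o$. As in Radon's inversion formula, this prevents $k$ from concentrating at the origin.

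\begin{proposition}[Curvature Bound]\label{prop:curv}
There are $R,K>0$, depending only on $n$, with the following property. If $\inj\ge R$ on $B(\bar o,2R)$, then $X$ has curvature at most $K$ near $\bar o$.
\end{proposition}
\begin{proof}
Let $o\in B(\bar o,R)$. We claim that, if $R$ is large, $\Omega(r)\le r^2$ for all $r\le R/2$.

Suppose not. By Lemma~\ref{lem:start} there is a largest $r_0\le R/2$ with $\Omega(r_0)=r_0^2$, and $0<r_0\le8/R$. The same lemma shows that \eqref{eq:H} holds at all scales up to $1$. By \eqref{eq:mono} we have $\Omega(r)\le\max(r,r_0)^2$. Setting $k(r)=0$ for $r>1$, we get from \eqref{eq:k}
\begin{equation}\label{eq:kbounds}
 k(r)\le C\Bigl(1+\frac{r_0^2}{r^2}\Bigr),\qquad k(r)\le\frac C{Rr}.
\end{equation}

\begin{description}
\item[Step 1: $k$ is not small at the scale $r_0$.]
On $\overline\B_{r_0}\times\overline\B_{r_0}$ the function $D$ has maximum $r_0^4$ and is $Cr_0^3$-Lipschitz. Its mean is therefore at least $r_0^4/C$. For $p,q$ uniformly distributed in $\B_{r_0}$, the point $x_t=(1-t)p+tq$ has density at most $Cr_0^{-n}$, and $|p\wedge q|\le2r_0|x_t|$. So Lemma~\ref{lem:xray} gives
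\[
 r_0^4\le Cr_0^{2-n}\int_0^{r_0}r^{n+1}k(r)\de r+Cr_0^6.
\]
By \eqref{eq:kbounds}, the interval $(0,\delta r_0)$ contributes at most $C\delta^nr_0^4$. Fixing $\delta=\delta(n)$ small, we obtain for large $R$
\begin{equation}\label{eq:lower}
 \int_{\delta r_0}^{r_0}k(r)\,\frac{\mathrm dr}r\ge\frac1C.
\end{equation}

\item[Step 2: an inequality at each scale.]
Let $\tilde k(r)=\int_1^2k(\lambda r)\,\mathrm d\lambda/\lambda$. Since $r\tilde k'(r)=k(2r)-k(r)$, we have $\tilde k+r|\tilde k'|\le C$ for $r\ge\delta r_0/8$. Let $s_0$ be a small dimensional constant, to be fixed later. For $\delta r_0/2\le s\le s_0$ set
\[
 L=s^{2/3},\qquad\theta=s/L=s^{1/3}.
\]
In a plane through the origin consider the points
\[
 x_i=(-L+is,\,is),\qquad y_j=(L-js,\,js).
\]
They lie on two orthogonal lines, and $|x_i\wedge y_j|=Ls\,|i+j-2ij\theta|$.

Dilate this configuration by $\lambda\in[1,2]$. Apply Lemma~\ref{lem:nine}, averaged over $O(n)$, and Lemma~\ref{lem:xray} at the scale $8L$, where $\eps\le CL^2$. The errors are $O(L^6)=O(L^2s^2\theta^2)$. Dividing by $\lambda^4L^2s^2$ and integrating in $\lambda$,
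\begin{equation}\label{eq:sum}
 \sum_{(i,j)\ne(0,0)}w_iw_j\,(i+j-2ij\theta)^2\,m_{ij}\ge-C\theta^2,
\end{equation}
where $m_{ij}$ is the mean of $\tilde k(|\cdot|)$ on $[x_i,y_j]$. The coefficients add up to $16\theta^2$. So \eqref{eq:sum} remains true when $m_{ij}$ denotes the mean of $\hat k=\tilde k-\tilde k(L)$, as it will from now on.

If $i=-j\ne0$, the segment lies at distance $\rho\ge s^2/(CL)$ from the origin. Then \eqref{eq:kbounds} gives $|m_{ij}|\le C+Cr_0^2/(L\rho)\le C$, so these two terms are $O(\theta^2)$.

If $i+j\ne0$, the segment has length $L(2-(i+j)\theta+O(\theta^2))$ and lies at distance $|i+j|s/2+O(\theta^2L)$ from the origin. Its endpoints are at distance $L+O(\theta L)$ from the foot of the perpendicular, and $\hat k=O(\theta)$ within $O(\theta L)$ of them. The function
\[
 Q(\rho)=\int_0^L\hat k\bigl(\sqrt{\rho^2+t^2}\bigr)\de t
\]
satisfies $|Q|\le CL$ and $|Q'|\le C\int_0^\infty\rho\,(\rho^2+t^2)^{-1}\de t\le C$ for $\rho\ge s/4$. Therefore
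\[
 m_{ij}=\Bigl(1+\frac{(i+j)\theta}2\Bigr)\frac{Q(|i+j|s/2)}L+O(\theta^2).
\]
In \eqref{eq:sum} the terms of first order in $\theta$ cancel between $(i,j)$ and $(-i,-j)$. What remains is $8(Q(s)-Q(s/2))\ge-C\theta^2L$. Dividing by $8s$ and substituting $t=su$, we get
\begin{equation}\label{eq:diff}
 \int_0^\infty\Bigl[\tilde k\bigl(s\sqrt{1+u^2}\bigr)-\tilde k\bigl(s\sqrt{1/4+u^2}\bigr)\Bigr]\de u\ge-Cs^{1/3}.
\end{equation}
Here we added the range $u>1/\theta$, where the integrand is $O(u^{-2})$.

\item[Step 3: summing over the scales.]
The left-hand side of \eqref{eq:diff} is $sM'(s)$, where
\begin{gather*}
 M(s)=\int_0^\infty\!\!\int_{s\sqrt{1/4+u^2}}^{s\sqrt{1+u^2}}\tilde k(r)\,\frac{\mathrm dr}r\de u=\int_0^\infty\tilde k(r)\,\phi\Bigl(\frac rs\Bigr)\frac{\mathrm dr}r,\\
 \phi(t)=\sqrt{(t^2-1/4)_+}-\sqrt{(t^2-1)_+}.
\end{gather*}
The weight $\phi$ vanishes for $t\le\frac12$, is positive for $t>\frac12$, and is integrable against $\mathrm dt/t$. So \eqref{eq:lower}, \eqref{eq:diff} and \eqref{eq:kbounds} give
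\[
 \frac1C\le M\Bigl(\frac{\delta r_0}2\Bigr)\le M(s_0)+Cs_0^{1/3}\le\frac C{Rs_0}+Cs_0^{1/3},
\]
with $C$ independent of $s_0$ and $R$. This is false if we choose first $s_0$ small and then $R$ large. The claim is proved.
\end{description}

By the claim and \eqref{eq:k}, $|Z_xv|^2\ge|v|^2-C|x\wedge v|^2$ at the good points of $\B_1$. For a large $K=K(n)$ and $|x|\le K^{-1/2}$, this is at least the squared length of $v$ in the metric of constant curvature $K$, written in normal coordinates.

Fix $p$ with $|p|<K^{-1/2}/2$. Both $\exp_o$ and $\exp_p$ are bi-Lipschitz on $\B_1$. By polar coordinates at $p$, for almost every $|q|<K^{-1/2}/2$ the geodesic from $p$ to $q$ is at a good point for almost all times. Integrating its speed, we see that $d(p,q)$ is at least the distance between $p$ and $q$ in the model space. By continuity this holds for all such $q$.

This is the hinge comparison for curvature at most $K$ at the vertex $o$. Since it holds at every $o$ near $\bar o$, for hinges of a fixed size, the proposition follows.
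\end{proof}

\subsection{Spaces without singular points}
The last proposition shows that singularities cannot form in a noncollapsed limit. In it $X$ is a $C^{1,\alpha}$ Riemannian manifold, by Propositions~\ref{prop:open} and~\ref{prop:curv}. In particular the Christoffel symbols are continuous and the geodesics are $C^2$.

\begin{proposition}\label{prop:gap}
If $X=\Reg$ and $\lim_{r\to\infty}\Haus^n(B(o,r))/r^n>0$, then $X$ is isometric to $\R^n$.
\end{proposition}
\begin{proof}
Let $\Ray_x=\bigcap_{t>0}tG_x$ be the closed convex cone of initial velocities of rays. Call $x$ a \emph{pole} if $\Ray_x=T_x$. We will find an open set of poles and then apply Proposition~\ref{prop:loeper} there.

Let us recall the asymptotic cone. For rays $\gamma,\sigma$ of speeds $a,b\le1$, the function $a^2s^2+b^2t^2-d^2(\gamma(s),\sigma(t))$ is separately convex. It follows that
\[
 \frac{d^2(\gamma(t),\sigma(t))}{t^2}\le\frac{d^2(\gamma(T),\sigma(T))}{T^2}+\frac{4\,d(\gamma(0),\sigma(0))}T\qquad\text{for }t\ge T>0.
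\]
So the pseudodistance $d_\infty(\gamma,\sigma)=\lim d(\gamma(t),\sigma(t))/t$ exists, and the class of a ray in the quotient $X_\infty$ depends continuously on the ray. By hinge comparison, a ray asymptotic to $\gamma$ has the same class as $\gamma$, and the natural map $\pi_x:\Ray_x\to X_\infty$ is $1$-Lipschitz and onto for every $x$. Moreover, every point $z$ is within $o(d(o,z))$ of a ray from $o$. Hence $X_\infty$ is the blow-down of $X$, an Alexandrov space which has dimension $n$ by the volume assumption.

\begin{description}
\item[Step 1: for each $x$, almost every fibre of $\pi_x$ is a single point.]
The map $\pi_x$ is Lipschitz and preserves norms, and $\partial\Ray_x$ is negligible. So for almost every $w$ the fibre is finite \cite[2.10.11]{Federer69} and lies in the interior of $\Ray_x$. Let $p$ be in such a fibre, and let $B$ be a small ball around $p$ whose closure lies in $\Ray_x$ and contains no other point of the fibre.

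The set $\exp_x(tB)$ is open, and for large $t$ its boundary is at distance at least $\delta t$ from $\exp_x(tp)$, with $\delta>0$ fixed. It therefore contains $B(\exp_x(tp),\delta t)$. If $\pi_x(p')=w$, this ball contains $\exp_x(tp')$ for large $t$. Hence $p'\in B$ and $p'=p$. We write $p=\ell_x(w)$.

By continuity of the class of a ray, if $x_k\to x$ and $\pi_{x_k}(p_k)=w$, then $p_k\to\ell_x(w)$.

\item[Step 2: there is an open set of poles.]
For almost every $w$, let $\gamma_w$ be the unit speed ray from $o$ in the direction $\ell_o(w)$. Let $\beta_w(z)=\sup_t\,(t-d(z,\gamma_w(t)))$ be its Busemann function, and
\[
 \Phi(z)=\int_{\{|w|\le1\}}e^{\beta_w(z)}\de\Haus^n(w).
\]
Suppose that $z_k\to\infty$ and that the segments from $o$ to $z_k$ converge to a ray $\gamma$. Then $\beta_w(z_k)\to\infty$ whenever $d_\infty(\gamma_w,\gamma)<1$, which holds for a set of $w$ of positive measure. So $\Phi$ is proper and has a minimum point $\bar x$.

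If $u$ is the unit velocity of a ray from $z$ asymptotic to $\gamma_w$, hinge comparison gives $\beta_w(\exp_zq)\ge\beta_w(z)+\scal uq$. Apply this at $\bar x$ and at nearby points, and use Step~1. For almost every $w$, the function $\beta_w$ is then differentiable at $\bar x$ with gradient $\ell_{\bar x}(w)/|w|$. Hence
\[
 \int_{\{|w|\le1\}}e^{\beta_w(\bar x)}\,\frac{\ell_{\bar x}(w)}{|w|}\de\Haus^n(w)=0.
\]
Since $\pi_{\bar x}$ maps hyperplanes to negligible sets, the vectors $\ell_{\bar x}(w)$ do not all lie in a closed half-space bounded by a hyperplane through $0$. Thus finitely many of them contain $0$ in the interior of their convex hull. By Step~1, for $x$ near $\bar x$ the convex cone $\Ray_x$ contains vectors close to these, so it equals $T_x$. Fix $\delta>0$ such that all points of $B(\bar x,2\delta)$ are poles.

\item[Step 3: the Hessian of $c$ at the poles.]
Let $x\in B(\bar x,\delta)$ and $y\ne x$. The geodesic from $x$ to $y$ extends by $\delta$ on both sides, to points $x^-$ and $y^+$, because $x^-$ is a pole. With $m$ its midpoint,
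\[
 d(x^-,y^+)-d(x^-,x')-d(y',y^+)\le d(x',y')\le d(x',m)+d(m,y'),
\]
with equalities at $(x',y')=(x,y)$. By hinge comparison, $d$ is thus touched from both sides, in charts, by paraboloids of locally bounded opening. So $c$ is locally $C^{1,1}$ on these pairs, and $\log_x=-\nabla_xc(x,\cdot)$ is locally Lipschitz on $X\setminus\{x\}$.

By the theorems of Rademacher and Fubini, for almost every such $x$ and almost every $p\in T_x$, the function $D$ based at $x$ has an expansion
\[
 D(p,q)=F_p(q)+o(|q|^2),\qquad F_p=g-\nabla_x^2c\,(x,\exp_xp).
\]
The quadratic form $F_p$ is nonnegative and vanishes at $q=p$. We have $F_{tp}\le tF_p$ for $t\le1$ by \eqref{eq:mono}, and $F_p\le(1+|p|/\delta)g$ by the lower bound for $d$ above. Hence, for almost every value of $|p|$, the $O(n)$-average of $F_p(\xi)$ is
\[
 b(|p|)\,\frac{|p\wedge\xi|^2}{|p|},
\]
where $b\ge0$ is nondecreasing and has a finite limit $b_\infty$.

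Suppose that $F$ is defined at $p$ and at $p\pm\eta$, and let $\xi\perp\eta$. For small $t$ there is $q=t\xi+O(t^2)\eta$ with $\Lambda_q(p+\eta)=\Lambda_q(p-\eta)$. Quasiconvexity then gives $2D(p,q)\le D(p+\eta,q)+D(p-\eta,q)$, so
\[
 2F_p(\xi)\le F_{p+\eta}(\xi)+F_{p-\eta}(\xi).
\]
Average over $O(n)$ with $\xi=e_1$, $p=\lambda(e_1+3e_2)$ and $\eta=\lambda e_2$, and let $\lambda\to\infty$ outside a negligible set. We get
\[
 b_\infty\Bigl(\frac4{\sqrt5}+\frac{16}{\sqrt{17}}-\frac{18}{\sqrt{10}}\Bigr)\ge0.
\]
The bracket is negative, because $s^2/\sqrt{1+s^2}$ is strictly concave for $s>\sqrt2$. So $b_\infty=0$, and $F_p=0$ for almost every $p$.
\end{description}

Thus, for almost every $y$, we have $\nabla^2c(\cdot,y)=g$ almost everywhere on $B(\bar x,\delta)\setminus\{y\}$. As the Christoffel symbols are continuous, this holds there in the classical sense. Integrating along the geodesics from $\bar x$ and using continuity, the function $D$ based at $\bar x$ satisfies $D(p,q)=0$ for all $p$ and all $|q|<\delta$.

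The $1$-Lipschitz map $\exp_{\bar x}$ is then isometric on every such segment $[q,p]$. Wherever it is differentiable, its differential preserves the lengths of an open set of vectors, so it is a linear isometry. Since the inverse is locally Lipschitz away from $\bar x$, the map $\exp_{\bar x}$ is an isometry.
\end{proof}

\section{A Counterexample to Higher Regularity}
The proof of Proposition~\ref{prop:curv} rules out peaks of the curvature, but not dips. We now show that sharp dips do occur.

\begin{proposition}
There is a compact positively curved Alexandrov surface with the Loeper property, all of whose points are regular, whose metric is not of class $C^{2,\alpha}$ in any atlas for any $\alpha>0$.
\end{proposition}

We need a criterion for MTW that does not require the second derivatives of the curvature to be small.

\begin{lemma}\label{lem:surface}
There is $\eps_0>0$ such that a smooth closed surface of diameter at most $2$ satisfies MTW if its curvature $K$ satisfies
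\[
 |K-1|\le\eps_0,\qquad\Delta K\ge-\eps_0,\qquad\int_\gamma|\nabla K|\le\eps_0\ \text{ for every geodesic }\gamma.
\]
\end{lemma}
\begin{proof}
For $0\ne p\in I_x$ let $\gamma(t)=\exp_x(tp)$ and $k_p=K\circ\gamma$. Let $W$ solve $W''+|p|^2k_pW=0$ with $W(0)=1$ and $W(1)=0$. Then
\[
 \nabla^2_xc\,(x,\exp_xp)(\xi,\xi)=|\xi|^2-a(p)|p\wedge\xi|^2,\qquad a(p)=\int_0^1(1-t)k_pW\de t.
\]
Here $a$ is a smooth function of $(|p|^2,k_p)$ near $[0,4]\times\{1\}$ in $\R\times L^1(0,1)$. Its derivative in the second variable is $\dot k\mapsto\int W^2\dot k$.

For orthonormal $\xi,\eta$ and $s=\scal p\eta$, we must show that $\partial_\eta^2(s^2a)\ge0$. When $K\equiv1$, the function $a=(1-|p|\cot|p|)/|p|^2$ is a power series in $|p|^2$ with positive coefficients and constant term $\frac13$, so $\partial_\eta^2(s^2a)\ge\frac23$. In general $\|k_p-1\|_{L^1}$ and $|p|\,\|\partial_\eta k_p\|_{L^1}$ are $O(\eps_0)$, and the chain rule gives
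\[
 \partial_\eta^2(s^2a)\ge\frac23-C\eps_0+s^2\int_0^1W^2\bigl[\nabla^2K(V,V)+\scal{\nabla K}{\nabla_\eta V}\bigr]\de t,
\]
where $V=\partial_\eta\gamma$. The field $\nabla_\eta V$ solves a Jacobi equation with zero initial data and right-hand side $O(1+|p|^2|\nabla K|)$. It is therefore bounded, and its contribution is $O(\eps_0)$.

Write $V=v_1e_1+v_2e_2$ in a parallel orthonormal frame with $e_1$ tangent to $\gamma$. Then
\[
 \nabla^2K(V,V)=v_2^2\,\Delta K+\frac{v_1^2-v_2^2}{|p|}\,\frac{\mathrm d}{\mathrm dt}\scal{\nabla K}{e_1}+\frac{2v_1v_2}{|p|}\,\frac{\mathrm d}{\mathrm dt}\scal{\nabla K}{e_2}.
\]
We integrate the last two terms by parts. There are no boundary terms, since $V(0)=0$ and $W(1)=0$, so they also contribute $O(\eps_0)$. Altogether $\partial_\eta^2(s^2a)\ge\frac23-C\eps_0>0$. The case $p=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of the proposition]
Let $\chi$ be a cutoff function equal to $1$ near $0$ and to $0$ for $r\ge\frac14$. For a small $\eps>0$ and $0\le\delta\le\frac14$ set
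\[
 K_\delta(r)=1+\eps\chi(r)\psi_\delta(r),\qquad\psi_\delta(r)=\frac{-1}{\log\sqrt{r^2+\delta^2}}.
\]
Let $h''+K_\delta h=0$ with $h(0)=0$ and $h'(0)=1$. For $r\ge\frac14$ the function $h$ is a multiple of $\cos(r-r_*)$, with $r_*=\frac\pi2+O(\eps)$. Take the disc $\{r\le r_*\}$ with the metric $\mathrm dr^2+h^2\mathrm d\vartheta^2$ and identify antipodal boundary points. The result is a projective plane $X_\delta$ with curvature $K_\delta$ and diameter at most $2$. It is smooth when $\delta>0$.

The function $r\psi_\delta'$ is nondecreasing and uniformly bounded on $(0,\frac14)$, and $h'/h=1/r+O(r)$. Hence $\Delta K_\delta\ge-C\eps$. Moreover $|\nabla K_\delta|\le C\eps/(r\log^2r)$ for $r<\frac14$. Along a unit speed geodesic $r\ge|t-t_0|/2$, where $t_0$ is the time at which $r$ is smallest. So $\int_\gamma|\nabla K_\delta|\le C\eps$, uniformly in $\delta$.

Fix $\eps$ so that Lemma~\ref{lem:surface} applies for all $\delta>0$. The diameter of $X_\delta$ is smaller than its conjugate radius, so its injectivity domains are convex by \cite{FGR15}. As in Corollary~\ref{cor:main}, the limit $X_0$ has the Loeper property. All its points are regular, and its curvature near the centre of the disc is $1+\eps/\log(1/r)$, which is not H\"older continuous.
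\end{proof}

\end{document}
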